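# Exact Local Feedback Nash Equilibria from Differential Dynamic Programming in Infinite-Horizon Nonlinear Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential dynamic programming (DDP) and its relatives are standard solvers for nonlinear dynamic games with state feedback. They discard the higher derivatives of the players' policies, so their fixed points are regarded as approximate equilibria with an uncontrolled error. We prove that in discounted infinite-horizon games, the trajectory and gains of a DDP fixed point are exactly those of a local subgame-perfect feedback Nash equilibrium, on a tube that does not shrink with time. We assume a stable invertible closed loop, strongly convex stage problems and nondegenerate externalities, and we treat two cases. In the first, each player has one input, and the game is smooth and may vary arbitrarily in time. In the second, the inputs have any dimension, the game is analytic, and the linearization converges exponentially to a diagonalizable, nonresonant limit with a suitable real mode. There the equilibrium is the limit of a quadratically convergent Newton iteration in function space. In both cases, conditions involving only two derivatives of the data are necessary, and in strict form sufficient, for a trajectory and gains to belong to a smooth local equilibrium.

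## 1 Introduction

This paper concerns unconstrained discrete-time games in which several players with different costs control one nonlinear system and observe its state. The natural solution concept is the feedback Nash equilibrium (FNE), in which no player can gain by deviating in any subgame. Practical solvers carry quadratic models of the value functions along one trajectory. Examples are the DDP and stagewise Newton methods of Di and Lamperski [1] and the iterative linear-quadratic (LQ) method of [2]. The basic question is whether what they return belongs to an equilibrium of the nonlinear game.

There is a good reason to expect that it does not. A player's value depends on the other players' policies, and these depend on the gradients of later values. Each backward step therefore uses up a derivative. With $T$ stages, the exact conditions involve derivatives of order about $T$ [3], while DDP uses two.

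### 1.1 Methods Overview

An infinite-horizon game has no terminal condition, so its Bellman equations need not be solved backward. Read forward in time, they integrate instead of differentiating. The error that DDP leaves at one stage can then be absorbed by a higher-order term at the next, without changing the trajectory or the gains. The resulting Taylor series can diverge, and the main work is to obtain actual functions on a tube of fixed radius.

For scalar inputs, the forward step is a system of transport equations, and a contraction argument suffices. For vector inputs, it is a system of partial differential equations that need not be hyperbolic. We solve it among functions that are smooth in one direction and analytic in the others. Finitely many modes are integrated forward, and the rest are summed backward.

### 1.2 Contribution

The results assume a stable invertible closed loop and strongly convex stage problems (Assumption 1). They also assume nondegenerate externalities, in one of two settings: smooth games with scalar inputs (Assumption 2), or analytic games with arbitrary inputs and a convergent linearization that satisfies a spectral condition (Assumption 3). Under these hypotheses we prove the following.

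1. Every DDP fixed point gives the trajectory, the gains and the second-order value expansions of an exact local FNE (Theorem 1).
2. The same holds for any quadratic model that satisfies three finite-dimensional equations per stage. These equations are also necessary (Theorem 2). Thus derivatives of order three and higher put no constraint on equilibrium trajectories or gains.
3. In open-loop stable games that are separable in state and input, open-loop Nash trajectories are also exact local FNE trajectories (Corollary 2).

We do not claim that DDP converges, that the equilibrium is unique, or that it is a limit of finite-horizon equilibria.

### 1.3 Paper Outline

Section 2 reviews earlier work and Section 3 formulates the problem. Sections 4 and 5 describe the two constructions. Section 6 contains the theorems, Section 7 gives examples, and Section 8 concludes. The lemmas are proved in the appendix.

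## 2 Literature Survey

For one player, DDP converges locally and quadratically to a nondegenerate minimizer [4]. Di and Lamperski [1] extended the recursion to nonzero-sum games. They stated that it yields both an open-loop equilibrium and an approximate local FNE. The first assertion fails in general (Section 7.1), and we use only their algorithm. Their proposal that one trajectory can serve both purposes motivates Corollary 2.

Fridovich-Keil et al. [2] caution that fixed points of iterative LQ methods need not be local Nash equilibria. Laine et al. [3] derive the exact finite-horizon conditions and introduce quasi-Nash equilibria by dropping higher policy derivatives. They note that the resulting error may be impossible to bound. Later solvers for hierarchical games also compute approximate equilibria [5, 6], and a similar truncation is used in macroeconomics [7]. Exact relations between local feedback and open-loop equilibria are known for zero-sum games [8], where the first-order externalities that drive our construction vanish. We know of no earlier exactness theorem for DDP fixed points in nonlinear games with nondegenerate externalities.

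Freedom in the choice of off-path behavior is classical when subgame perfection is not required [9]. For subgame-perfect equilibria, the closest work we know concerns a scalar state. Tsutsui and Mino [10] use the missing terminal condition to construct nonlinear equilibria of a differential game. Bressan and Nguyen [11] study the persistence of equilibria under nonlinear perturbations. In a discrete-time savings game, Krusell and Smith [12] construct discontinuous equilibria, and Maliar and Maliar [13] argue that the Euler equation has smooth solutions indexed by an integration constant. These papers anticipate the idea of treating the equilibrium condition as an equation to be integrated.

We borrow several tools: the parameterization method [14], weights of the kind that arise in pantograph and $q$-difference equations [15, 16], the discrete Levinson theorem [17], and Graves's iteration for maps with surjective derivative [18]. The versions we need are proved below.

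## 3 Nonlinear Dynamic Game Problem Formulation

### 3.1 Problem Formulation

**Problem 1.** Player $n\in\{1,\dots,N\}$ minimizes
$$J_{n,t}=\sum_{k\ge t}\beta^{k-t}c_{n,k}(x_k,u_k),\qquad\text{subject to}\quad x_{k+1}=f_k(x_k,u_k).$$
Here $0<\beta<1$, $x_k\in\mathbb R^d$ and $u_k=(u_{1,k},\dots,u_{N,k})\in\mathbb R^m$.

Dropping the player index denotes the stacked vector, and $-n$ denotes the other players. We fix a nominal trajectory, translate it to the origin and subtract its stage costs. Thus $f_k(0,0)=0$ and $c_k(0,0)=0$.

*Uniform* means independent of $k$. All neighborhoods and all $O(\cdot)$ bounds are uniform. Throughout, $f_k$ and $c_k$ are $C^\infty$ near the origin, and each derivative is uniformly bounded. A sequence of real functions is *uniformly holomorphic* if it has uniformly bounded holomorphic extensions to a fixed complex ball. The *tube* of radius $r$ consists of the plays with $|x_k|,|u_k|\le r$ at all times.

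### 3.2 Local Nash Equilibria

**Definition 1.** The nominal trajectory is a *local open-loop Nash equilibrium* if, within some tube, no player can lower $J_{n,0}$ by changing its inputs while the other players' inputs stay fixed.

**Definition 2.** Policies $u_k=\phi_k(x_k)$ with $\phi_k(0)=0$ form a *local FNE* if there are $r_0,r>0$ such that, for every $t$ and every $|x_t|\le r_0$:

1. play under $\phi$ stays in the tube of radius $r/2$;
2. when the others follow $\phi_{-n}$, no input sequence of player $n$ that keeps play in the tube of radius $r$ gives a lower $J_{n,t}$.

The FNE is of class $C^s$ if the policies have continuous, uniformly bounded derivatives of each order up to $s$.

With $Q_k=c_k+\beta V_{k+1}\circ f_k$, the Bellman equations for policies $\phi_k$ and values $V_k$ are
$$V_k(x)=Q_k(x,\phi_k(x)),\tag{1a}$$
$$\partial_{u_n}Q_{n,k}(x,\phi_k(x))=0,\qquad n=1,\dots,N.\tag{1b}$$

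### 3.3 Notation for Derivatives and DDP Fixed Points

A *model* is a bounded sequence of gains $K_k\in\mathbb R^{m\times d}$, costates $p_k\in\mathbb R^{N\times d}$ and symmetric matrices $S_{n,k}$. It defines
$$\hat V_{n,k}(x)=p_{n,k}x+\tfrac12x^\top S_{n,k}x,\qquad \hat Q_k=c_k+\beta\hat V_{k+1}\circ f_k .$$
With derivatives taken at the origin, put
$$A_k=\partial_xf_k,\quad B_k=[B_{1,k}\ \cdots\ B_{N,k}]=\partial_uf_k,\quad \Phi_k=A_k+B_kK_k,\quad G_k=\partial_u\hat Q_k .$$
Stack the players' own gradients $\nabla_{u_n}\hat Q_{n,k}$ into one vector. Following [1], write its first-order expansion as $H_k+P_kx+F_ku$.

The model is *consistent* if, for all $k$,
$$H_k=0,\qquad F_kK_k+P_k=0,\qquad p_k=\partial_x\hat Q_k+G_kK_k.\tag{2}$$
It is a *DDP fixed point* if, in addition, $S_{n,k}$ is the Hessian of $\hat Q_{n,k}(x,K_kx)$ at $0$. This is the unregularized backward pass of [1], with discounting and with zero feedforward step.

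### 3.4 Conditions for Existence

**Assumption 1 (Regularity).** There are $C,\gamma>0$ and $\tau\in(0,1)$ such that, for all $k,j,n$,
$$\|\Phi_{k+j-1}\cdots\Phi_k\|\le C\tau^j,\qquad\|\Phi_k^{-1}\|\le C,\qquad \partial_{u_n}^2\hat Q_{n,k}(0,0)\succeq\gamma I .$$

We also need one of the next two assumptions.

**Assumption 2 (Scalar inputs).** Each player has one input, $\inf_{n,k}|B_{n,k}|>0$, and the matrices $G_k$ have uniformly bounded inverses.

In a consistent model, $G_k$ has zero diagonal. For two players, invertibility therefore says that each player's cost responds at first order to the other's input.

For vector inputs, define the $N\times N$ matrix
$$\Sigma_k(\xi)=-\beta\,G_kF_k^{-1}\operatorname{diag}(B_{1,k}^\top\xi,\dots,B_{N,k}^\top\xi),\qquad \xi\in\mathbb R^d,$$
where the last factor is block diagonal of size $m\times N$. If each player's next value gradient changes by $v_n\xi^\top$, the stage equilibrium moves. The first-order effect of this move on $\hat Q_k$ is $\Sigma_k(\xi)v$.

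**Assumption 3 (Vector inputs).**

1. The functions $f_k,c_k$ are uniformly holomorphic.
2. For each $k$, the matrix $F_k$ is invertible and $\det\Sigma_k(\cdot)\not\equiv0$.
3. The matrices $\Phi_k,B_k,G_k,F_k^{-1}$ converge exponentially. Write $\Phi$ and $\Sigma(\cdot)$ for the limits of $\Phi_k$ and $\Sigma_k(\cdot)$.
4. The matrix $\Phi$ is diagonalizable over $\mathbb C$. Its eigenvalues satisfy $|\lambda_1^{\alpha_1}\cdots\lambda_d^{\alpha_d}|\ne|\lambda_i|$ for all $i$ and all multi-indices with $|\alpha|\ge2$.
5. The eigenvalue $\lambda_1$ is real. It has a real left eigenvector $\xi$ for which $\Sigma(\xi)$ is invertible and diagonalizable over $\mathbb C$.

Item 3 describes, for example, a time-invariant game whose trajectory and model approach a nondegenerate steady state exponentially. Some eigenvalue is always real when $d$ is odd.

The following lemma reduces the problem to solving (1).

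**Lemma 1.** *Let a model satisfy Assumption 1. Suppose that $\phi_k,V_k$ are uniformly $C^3$, solve (1) near the origin, and satisfy*
$$\phi_k(x)=K_kx+O(|x|^2),\qquad V_k(x)=\hat V_k(x)+O(|x|^3).\tag{3}$$
*Then $\phi$ is a local FNE and $V$ is its cost-to-go.*

## 4 Reversed Policy Iteration for Scalar Inputs

### 4.1 Algorithm Overview

Ordinary policy iteration obtains the values from (1a) and the policies from (1b). We exchange these roles. Given the policies, (1b) prescribes one directional derivative of each next value function, which we integrate. Given the values, (1a) can be solved for the policies because $G_k$ is invertible.

### 4.2 Details of the Iteration

Let a consistent model satisfy Assumptions 1 and 2. For a small $r>0$ we seek
$$\phi_k(rx)=rK_kx+r^2w_k(x),\qquad V_k(rx)=\hat V_k(rx)+r^2W_k(x).\tag{4}$$
At the argument $(rx,\,rK_kx+r^2w)$, Taylor's formula and (2) give
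$$\begin{aligned}r^{-1}f_k&=\Phi_kx+rY_k(x,w), & \partial_{u_n}f_k&=B_{n,k}+rb_{n,k}(x,w),\\ \partial_{u_n}\hat Q_{n,k}&=r^2a_{n,k}(x,w), & \hat Q_k-\hat V_k(rx)&=r^2\big(G_kw+q_k(x)+re_k(x,w)\big).\end{aligned}$$
Here $q_k$ is a vector of quadratic forms independent of $r$. On bounded sets, every derivative of $Y,b,a,e$ is bounded independently of $k$ and of small $r$. Moreover $Y,a,e=O(|x|^2+|w|)$.

Fix a smooth cutoff $\chi$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Given $w=(w_k)$, evaluate $Y,b,a,e$ at $(x,w_k(x))$ and put $\mathcal Y_k(x)=\Phi_kx+r\chi Y_k$. One iteration has two steps.

**Value step.** Set $W_0=0$. For each $n$ and $k$, solve
$$\beta\,DW_{n,k+1}(\mathcal Y_k(x))\,(B_{n,k}+r\chi b_{n,k})=-r\chi a_{n,k},\qquad W_{n,k+1}=0\ \text{ on }B_{n,k}^\perp.\tag{5}$$

**Policy step.** Set
$$w_k^{\rm new}=\chi\,G_k^{-1}\big(W_k-\beta W_{k+1}\circ\mathcal Y_k-q_k-re_k\big).\tag{6}$$

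At a fixed point and for $|x|\le1$, equations (5) and (6) are (1b) and (1a) in the variables (4).

**Lemma 2.** *For each finite $s\ge3$ and all sufficiently small $r$, the iteration started at $w=0$ converges geometrically in $C^s$ on bounded sets, uniformly in $k$. The limit satisfies $w_k=O(|x|^2)$ and $W_k=O(|x|^3)$.*

## 5 Newton's Method for Vector Inputs

In this section the model is consistent and satisfies Assumptions 1 and 3.

### 5.1 Algorithm Overview

Let $V^a_k=\hat V_k+O(|x|^3)$ be uniformly holomorphic approximate values, and put $Q^a_k=c_k+\beta V^a_{k+1}\circ f_k$. For a small $N\times d$ matrix $\ell$ with rows $\ell_n$, let $u=\psi_k(x,\ell)$ be the solution near zero of
$$\partial_{u_n}Q^a_{n,k}(x,u)+\beta\ell_n\partial_{u_n}f_k(x,u)=0,\qquad n=1,\dots,N.$$
It exists and is uniformly holomorphic, because $H_k=0$ and $F_k^{-1}$ is bounded. Define
$$g_k(x,\ell)=f_k(x,\psi_k(x,\ell)),\qquad E_k(x,\ell)=Q_k^a(x,\psi_k(x,\ell))-V_k^a(x).$$
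Implicit differentiation and (2) give
$$\partial_x\psi_k(0,0)=K_k,\qquad E_k(x,0)=O(|x|^2),\qquad \partial_\ell E_k(0,0)[v\xi^\top]=\Sigma_k(\xi)v\tag{7}$$
for all vectors $v,\xi$.

The functions $V=V^a+U$ and $\phi_k(x)=\psi_k(x,\ell)$ solve (1) provided that
$$x'=g_k(x,\ell),\qquad \ell=DU_{k+1}(x'),\qquad U_k(x)=E_k(x,\ell)+\beta U_{k+1}(x').\tag{8}$$

We first solve these equations to a high finite order. Then we remove the remaining error by Newton's method. Equations (1) are invariant under time-dependent changes of state coordinates, which we use freely.

**Lemma 3.** *After a bounded linear change of coordinates with bounded inverse, which preserves the assumptions, $\Phi_k=\Phi$ for all $k$. For any $\nu$ one can then choose $V^a$, and a further uniformly holomorphic change of coordinates tangent to the identity, so that*
$$E_k(x,0)=O(|x|^\nu),\qquad g_k(x,0)=\Phi x+O(|x|^\nu).\tag{9}$$

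The second change leaves $B_k,F_k,G_k$ and (7) unchanged. From now on $\xi$ is the eigenvector of Assumption 3. Choose $k_0$ so that $\Sigma_k(\xi)$ is invertible for $k\ge k_0$. By Assumption 1, $0<|\lambda_i|<1$. Put $\bar\lambda=\max_i|\lambda_i|$ and fix
$$\nu\ge\max(14,k_0+2)\qquad\text{with}\qquad\bar\lambda^\nu<\min_i|\lambda_i| .$$

In (8) the unknown function is evaluated at an unknown point. To avoid this, we also solve for coordinates in which the exact closed loop is linear. Write
$$x=\theta+\eta_k(\theta),\qquad U_k(x)=W_k(\theta),\qquad v^+_k(\theta)=v_{k+1}(\Phi\theta).$$
For $k\ge k_0$, the system (8) follows from $\mathcal G(W,\eta)=0$, where
$$\mathcal G(W,\eta)=\begin{pmatrix}W-\beta W^+-E(\theta+\eta,\ell)\\ \Phi\theta+\eta^+-g(\theta+\eta,\ell)\end{pmatrix},\qquad \ell=(DW)^+\big(I+(D\eta)^+\big)^{-1}.\tag{10}$$

### 5.2 Details of Newton's Method

We need a norm in which the contraction by $\Phi$ exactly pays for the derivative in (10). Put $\lambda=|\lambda_1|$ and $\omega_j=4^j\lambda^{j(j-1)/2}$. For smooth complex functions on $[-2,2]$, define
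$$\|v\|_*=\sum_{j\ge0}\omega_j\sup|v^{(j)}|.$$
Let $\mathcal E$ consist of the restrictions to $[-1,1]$ of functions of finite norm. Its norm is the infimum of $\|\cdot\|_*$ over extensions. Put $(\mathcal Dv)(t)=v'(\lambda_1t)$.

**Lemma 4.** *The space $\mathcal E$ is complete and has the following properties.*

1. *$\|vw\|\le C\|v\|\|w\|$, $\|v(\lambda_1\cdot)\|\le\|v\|$ and $\|\mathcal Dv\|\le\frac14\|v\|$.*
2. *If $v=O(|t|^i)$, then $\|v(\lambda_1^j\cdot)\|\le C_i\lambda^{ij}\|v\|$ for all $j\ge0$.*
3. *Let $\mu\in\mathbb C$ with $|\mu|\ne4$, and let $(e_k)_{k\ge k_0}$ be bounded in $\mathcal E$. Then $W_k-\mu\mathcal DW_{k+1}=e_k$ has a solution with*
$$\sup_k\|W_k\|\le\frac{C}{\big||\mu|-4\big|}\sup_k\|e_k\|,$$
*where $C$ depends only on $\lambda$. If $|\mu|>4$ and all $e_k=O(|t|^i)$, this solution is $O(|t|^{i+1})$.*

Let $z=\xi^\top\theta$. Complete it to a basis of complex linear forms by $y_2,\dots,y_d$, with $y_i(\Phi\theta)=\lambda_iy_i(\theta)$, chosen so that conjugation permutes the $y_i$. Below, $\alpha=(\alpha_2,\dots,\alpha_d)$ and $\Lambda^\alpha=\prod_{i\ge2}\lambda_i^{\alpha_i}$.

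For a small $\rho>0$, let $\mathcal A$ be the space of sequences $(v_k)_{k\ge k_0}$ of functions on the thin slab $\{\theta\in\mathbb R^d:|z|\le\rho^2,\ |y_i|\le\rho\}$ that have the form
$$v_k(\theta)=\sum_\alpha v_{k,\alpha}(z/\rho^2)\,(y/\rho)^\alpha,\qquad \|v\|=\sum_\alpha\sup_k\|v_{k,\alpha}\|_{\mathcal E}<\infty .$$
This is a Banach space with $\|vw\|\le C\|v\|\|w\|$, and conjugation is an isometry. Let $\mathcal A_j$ be the closed ideal of sequences that are $O(|\theta|^j)$. From here on, constants $C$ do not depend on $\rho$.

Call a linear operator *$\kappa$-solvable* if every $e$ in its target space has a preimage of norm at most $\kappa\|e\|$.

**Lemma 5.** *There are arbitrarily small $\rho$ with the following properties. The map*
$$\mathcal G:\mathcal A_{\nu+1}^N\times\mathcal A_\nu^d\to\mathcal A_\nu^N\times\mathcal A_\nu^d$$
*is holomorphic and bounded by $C$ on the ball of radius $\rho^3$. Moreover $\|\mathcal G(0)\|\le C\rho^{14}$, and $D\mathcal G(0)$ is $C\rho^{-3}$-solvable.*

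Newton's method starts at $\zeta_0=(W,\eta)=0$. It sets $\zeta_{i+1}=\zeta_i+\delta_i$, where $\delta_i$ is a real solution of
$$D\mathcal G(\zeta_i)\,\delta_i=-\mathcal G(\zeta_i)\tag{11}$$
whose norm is at most twice the infimum over all solutions.

## 6 Convergence and Equilibria

We use the following observation several times. Let $L$ be a bounded operator between Banach spaces, and suppose that each $e$ admits a $v$ with
$$\|v\|\le\kappa\|e\|,\qquad\|Lv-e\|\le\tfrac12\|e\|.\tag{12}$$
Repeating on the remainder and summing shows that $L$ is $2\kappa$-solvable.

**Theorem 1.** *Let a consistent model, for example a DDP fixed point, satisfy Assumption 1.*

1. *Under Assumption 2, for every finite $s$ there is a local FNE of class $C^s$ whose policies and cost-to-go satisfy (3).*
2. *Under Assumption 3, there is such an equilibrium of class $C^\infty$. For suitable $\rho$ it is obtained from the Newton iteration (11), which converges quadratically.*

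*In particular, the nominal trajectory is exactly the equilibrium trajectory, and the $K_k$ are exactly the equilibrium gains.*

**Proof.** Part 1 follows from Lemmas 1 and 2.

For part 2, take a small $\rho$ from Lemma 5. Cauchy's estimate gives $\|D^2\mathcal G\|\le C\rho^{-6}$ on the ball of radius $\rho^3/2$. Hence $\|D\mathcal G(\zeta)-D\mathcal G(0)\|\le C\rho^4$ for $\|\zeta\|\le\rho^{10}$. By (12), $D\mathcal G(\zeta)$ is $C\rho^{-3}$-solvable on that ball. At real $\zeta$, real right-hand sides have real solutions with the same bound, obtained by taking real parts.

As long as the iterates remain in this ball,
$$\|\delta_i\|\le C\rho^{-3}\|\mathcal G(\zeta_i)\|,\qquad \|\mathcal G(\zeta_{i+1})\|\le C\rho^{-12}\|\mathcal G(\zeta_i)\|^2 .$$
Since $\|\mathcal G(0)\|\le C\rho^{14}$, the residual at least halves at each step when $\rho$ is small. The steps then have total length at most $C\rho^{11}<\rho^{10}$. By induction the iterates stay in the ball, and they converge quadratically to a real zero $(W,\eta)$ of $\mathcal G$.

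Elements of $\mathcal A$ are $C^\infty$ near the origin, with each derivative uniformly bounded. As $\eta_k=O(|\theta|^\nu)$, the maps $h_k=\mathrm{id}+\eta_k$ are invertible on a uniform ball. Put $U_k=W_k\circ h_k^{-1}$. The chain rule turns (10) into (8), with $x=h_k(\theta)$ and $x'=h_{k+1}(\Phi\theta)$. We have thus solved (1) for $k\ge k_0$, with $U_k=O(|x|^{\nu+1})$ and $\ell=O(|x|^\nu)$.

For the finitely many $k<k_0$, we work backward. Since $F_k$ is invertible, the implicit function theorem solves (1b) for a smooth $\phi_k$, and (1a) defines $V_k$. If $U_{k+1}=O(|x|^{j+1})$ with $2\le j\le\nu$, then (8) and (9) give $\ell=O(|x|^j)$ and $U_k=O(|x|^j)$. Because $\nu\ge k_0+2$, both are $O(|x|^3)$ at every stage.

Returning to the original coordinates and using (7), we obtain (3). Lemma 1 completes the proof. ∎

The consistency conditions cannot be weakened.

**Theorem 2.** *Let $\phi$ be a local FNE of class $C^2$, and put $K_k=D\phi_k(0)$. Suppose that $\Phi_k$ satisfies the stability bound in Assumption 1. Then these gains and the second-order Taylor polynomials of the cost-to-go form a consistent model with $\partial^2_{u_n}\hat Q_{n,k}(0,0)\succeq0$.*

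**Proof.** In the norms of Appendix A.1, the closed-loop maps are uniform contractions near the origin, with bounded second derivatives. Their compositions are therefore bounded in $C^2$. The discounted series for the cost-to-go $V_k$ thus converges in $C^2$, uniformly in $k$, and it satisfies (1a).

A small one-stage deviation from a small state keeps play in the tube. So $\phi_{n,k}(x)$ locally minimizes $Q_{n,k}(x,\cdot,\phi_{-n,k}(x))$. This gives (1b) and the semidefiniteness. The functions $Q_k$ and $\hat Q_k$ agree to second order at the origin. Evaluating (1b) there, and differentiating (1b) and (1a), gives (2). ∎

For scalar inputs, the two theorems give a test that involves only the trajectory and the gains. Let $K_k$ be bounded, with $\Phi_k$ stable and invertible as in Assumption 1. Let $p_k$ be the unique bounded solution of
$$p_k=\partial_xc_k+\partial_uc_k\,K_k+\beta p_{k+1}\Phi_k.\tag{13}$$
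This determines $H_k$ and $G_k$, which do not depend on $S$. Let $M_{n,k}$ be the Hessian of $c_{n,k}+\beta p_{n,k+1}f_k$ at the origin, and put
$$R_{n,k}=M_{n,k}^{u_nu_n}-\big(M_{n,k}^{u_nx}+M_{n,k}^{u_nu}K_k\big)\Phi_k^{-1}B_{n,k}.$$

**Corollary 1.** *In this setting, let Assumption 2 hold and let $2\le s<\infty$. For a $C^s$ local FNE with gains $K_k$ to exist, it is necessary that all $H_k=0$ and all $R_{n,k}\ge0$. It is sufficient that all $H_k=0$ and $\inf_{n,k}R_{n,k}>0$.*

**Proof.** Equation (13) is the last condition in (2). The middle condition reads
$$M_{n,k}^{u_nx}+M_{n,k}^{u_nu}K_k+\beta B_{n,k}^\top S_{n,k+1}\Phi_k=0 .$$
It prescribes only the vector $S_{n,k+1}B_{n,k}$, so it has bounded symmetric solutions. For any solution,
$$\partial_{u_n}^2\hat Q_{n,k}=M_{n,k}^{u_nu_n}+\beta B_{n,k}^\top S_{n,k+1}B_{n,k}=R_{n,k}.$$
Now apply Theorems 1 and 2. ∎

The stagewise Newton method of [1] and the iterative LQ method of [2] differ from DDP only in their second-order terms. Their fixed points therefore satisfy (13) and $H_k=0$. In the setting of Corollary 1, they too are exact whenever $\inf R_{n,k}>0$.

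**Corollary 2.** *Let the nominal trajectory be a local open-loop Nash equilibrium, with $A_k$ uniformly exponentially stable. Suppose that $f_k$ and $c_k$ are each a sum of a function of $x$ and a function of $u$. Take $K=0$, $S=0$ and $p$ from (13). If this model satisfies Assumption 1 and either Assumption 2 or 3, then the trajectory is that of a local FNE.*

**Proof.** By stability, a small change of the single input $u_{n,k}$ keeps play in the tube. The derivative of $J_{n,0}$ in this input is $\beta^k\partial_{u_n}\hat Q_{n,k}$, so $H_k=0$. Separability and $S=0$ give $P_k=0$. The model is therefore consistent, and Theorem 1 applies. ∎

**Remark.** For every $T$, the first $T$ policies of Theorem 1 form an exact local FNE of the $T$-stage game with terminal cost $V_T$. This cost differs from $\hat V_T$ by $O(|x|^3)$. Neither that bound nor the tube depends on $T$.

## 7 Examples

### 7.1 Open-Loop Equilibria and DDP Fixed Points Differ

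Take two undiscounted stages, scalar dynamics $x'=x+u_1+u_2$ and running costs $u_n^2/2$. The terminal costs are $x$ for player 1 and $x^2/2$ for player 2. In the open-loop equilibrium, player 1 plays $-1$ twice.

Under feedback, the last stage sends $x$ to $(x-1)/2$, so player 1 first plays $-1/2$. The game is LQ, so DDP returns this feedback solution from any initial guess. The argument in [1] treats each cost as stationary in all players' inputs, which amounts to assuming $G_k=0$.

### 7.2 A Nonlinear Game with Vector Inputs

Let two players have inputs in $\mathbb R^d$, with
$$x'=Ax+u_1+u_2,\qquad c_n=\tfrac12|u_n|^2+a^\top u_{-n}+q(x).$$
Here $A$ is diagonal with entries in $[\frac13,\frac12]$, $a_1\ne0$, and $q$ is any polynomial without terms of degree below three.

The zero model is a DDP fixed point with $F_k=I$. For the first coordinate vector $\xi$,
$$\Sigma(\xi)=-\beta a_1\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
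Products of two or more eigenvalues of $A$ are at most $\frac14$, so there are no resonances. Theorem 1 gives a $C^\infty$ local FNE with zero trajectory and zero gains, whatever $q$ is.

### 7.3 Limits of the Result

Specialize to $d=1$, $A=\lambda$, $a=-1$ and $q=-x^3$. Then (1b) reads $\phi_{n,k}(x)=-\beta V_{n,k+1}'(x')$.

**The infinite horizon is needed.** Stop the game at $T\ge4$ with zero terminal cost. The zero model is still a DDP fixed point. Suppose that a smooth FNE had the zero trajectory. Then
$$V_{n,T-1}=-x^3,\qquad V_{n,T-2}=-3\beta\lambda^2x^2+O(x^3).$$
Put $b=6\beta^2\lambda^2$. To first order at stage $T-3$, we get $\phi_n=bx'$ and $(1-2b)x'=\lambda x$. Hence $2b\ne1$, and
$$V_{n,T-3}'(0)=-\frac{b\lambda}{1-2b}\ne0.$$
This contradicts (1b) at stage $T-4$.

**The equilibrium cannot be made uniformly holomorphic.** Return to the infinite horizon and write $y=x'$. For a stationary symmetric formal series $V=\sum_{j\ge3}v_jy^j$, equations (1) become
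$$\beta V'(y)=x^3+V(x)-\beta V(y)-\tfrac12\beta^2V'(y)^2,\qquad x=\frac{y+2\beta V'(y)}{\lambda} .$$
This determines $v_3=0$, $v_4>0$ and each later coefficient in turn.

If the coefficients through order $j$ are nonnegative, then through that order $V(x)$ dominates $V(y/\lambda)+2\beta V'(y)^2$ coefficientwise. Hence
$$\beta(j+1)v_{j+1}\ge(\lambda^{-j}-\beta)v_j,$$
and the series has radius of convergence zero.

For any smooth equilibrium with zero trajectory and gains, (1) likewise determines the order $j+1$ of $V_{k+1}$ from the orders up to $j$ of $V_k$ and $V_{k+1}$. By induction, the coefficient of order $j$ of $V_{n,k}$ equals $v_j$ for $k\ge j$. So no such equilibrium is uniformly holomorphic.

**Nondegeneracy is needed.** Delete the term $-u_1$ from $c_2$, so that $G_k$ has rank one. The zero model remains a DDP fixed point and satisfies Assumption 1.

A smooth equilibrium with zero trajectory and gains would have $V_{n,k}''(0)=0$ for $k\ge1$, by (1b). Summing the costs gives $V_{2,k}=-x^3/(1-\beta\lambda^3)+O(x^4)$, so $\phi_{2,k}''(0)\ne0$. But then (1a) gives $V_{1,k}''(0)=-\phi_{2,k}''(0)\ne0$, a contradiction.

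## 8 Conclusion and Future Directions

Under the stated stability, convexity and nondegeneracy hypotheses, DDP fixed points of infinite-horizon games are tangent to exact local feedback Nash equilibria. The derivatives that DDP discards can be accounted for entirely by higher-order terms of the policies. The same freedom supports other trajectories, so a solver of this kind selects among equilibria.

For vector inputs, the cases of a closed loop with no real eigenvalue and of general time variation remain open. It would also be useful to obtain practical bounds on the tube radius, and to determine which of these equilibria survive small process noise.

## Appendix A: Auxiliary Proofs

### A.1 Proof of Lemma 1

The norms
$$|x|_k=\sup_{j\ge0}\tau^{-j}|\Phi_{k+j-1}\cdots\Phi_kx|$$
are uniformly equivalent to the Euclidean norm, and $|\Phi_kx|_{k+1}\le\tau|x|_k$. The closed-loop maps are therefore uniform contractions near the origin. This gives item 1 of Definition 2 for any small $r$ and a suitable $r_0$.

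By (3) and the $C^3$ bounds, each $Q_{n,k}$ is convex in $u_n$ on a uniform product of balls. For small $r$, this set contains the tube and the points $(x,\phi_k(x))$ with $|x|\le r$. Along any deviation of player $n$ within the tube, (1) then gives
$$V_{n,k}(x_k)\le c_{n,k}(x_k,u_k)+\beta V_{n,k+1}(x_{k+1}),$$
with equality under $\phi$. Multiply by $\beta^{k-t}$ and sum. Since $V$ is bounded and $\beta<1$, we get $V_{n,t}(x_t)\le J_{n,t}$, with equality under $\phi$. ∎

### A.2 Proof of Lemma 2

Let $\Theta=1+\sup_k\|\chi G_k^{-1}q_k\|_{C^{s+1}}$. Consider the class of smooth sequences supported in $|x|\le2$ with $\|w_k\|_{C^{s+1}}\le\Theta$ and $w_k=O(|x|^2)$. Constants below may depend on $s$, on $\Theta$ and on a fixed ball, but not on $k$ or $r$.

*The class is preserved.* For small $r$, the map $\mathcal Y_k$ is a $C^{s+1}$-small perturbation of $\Phi_k$. It is thus a diffeomorphism of $\mathbb R^d$ that fixes $0$, and the derivatives of its inverse of orders $1,\dots,s+1$ are uniformly bounded. Composing (5) with this inverse gives
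$$\beta\,DW\,\tilde b=-r\tilde a,\qquad \|\tilde b-B_{n,k}\|_{C^{s+1}}\le Cr,\quad\|\tilde a\|_{C^{s+1}}\le C,\quad\tilde a(x)=O(|x|^2).$$

We have $B_{n,k}^\top\tilde b\ge|B_{n,k}|^2/2$. So the integral curve of $\tilde b$ through $x$ meets $B_{n,k}^\perp$ exactly once, transversally, after time and distance $O(|x|)$. The flow and the hitting time have bounded $C^{s+1}$ norms on bounded sets. Integrating along these curves gives a smooth solution with
$$\|W\|_{C^{s+1}}\le Cr\quad\text{on each fixed ball},\qquad W=O(|x|^3).$$
By (6), $\|w^{\rm new}_k\|_{C^{s+1}}\le\Theta-1+Cr\le\Theta$ and $w_k^{\rm new}=O(|x|^2)$.

*The iteration contracts.* Let $w,w'$ belong to the class, with $\sup_k\|w_k-w'_k\|_\infty=\delta$. The corresponding inverse maps, fields $\tilde b$ and sources $\tilde a$ differ by at most $C\delta$. Also
$$\beta D(W-W')\,\tilde b=-r(\tilde a-\tilde a')-\beta DW'(\tilde b-\tilde b').$$
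The right side is at most $Cr\delta$ on fixed balls. Integrating along the curves gives the same bound for $W-W'$, and (6) gives it for the difference of the updates.

For small $r$, the iterates therefore converge geometrically in the supremum norm. They are bounded in $C^{s+1}$, so by interpolation they converge geometrically in $C^s$. The same holds for $W$. The equations and the orders of vanishing pass to the limit. ∎

### A.3 Background Results

**Fact 1.** *If $|a|\ne|b|$, the recurrence $aZ_{k+1}-bZ_k=\epsilon_k$ on a half-line has a solution that is linear in $\epsilon$ and satisfies*
$$\sup|Z_k|\le\frac{\sup|\epsilon_k|}{\big||a|-|b|\big|}.$$

**Proof.** If $|a|>|b|$, iterate forward from zero. Otherwise take $Z_k=-b^{-1}\sum_{j\ge0}(a/b)^j\epsilon_{k+j}$. ∎

**Fact 2** (compare [17]). *Let invertible matrices $X_k$ converge exponentially to an invertible diagonalizable matrix $X$. Then there are invertible $L_k$, converging exponentially to $I$, with $X_kL_k=L_{k+1}X$. They can be taken real if the $X_k$ are real.*

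**Proof.** Choose $\vartheta\in(0,1)$ so that $\vartheta^{-k}(X_k-X)$ is bounded and $\vartheta$ is not a ratio of moduli of eigenvalues of $X$. With $L_k=I+\vartheta^kZ_k$, the equation becomes
$$\vartheta Z_{k+1}X-XZ_k=\vartheta^{-k}(X_k-X)+(X_k-X)Z_k .$$
In an eigenbasis, Fact 1 gives a bounded right inverse of the left side. On a sufficiently late half-line the last term is a small perturbation, so there is a bounded solution. Take real parts if the data are real. Then $L_k$ is invertible for large $k$. The formula $L_k=X_k^{-1}L_{k+1}X$ extends both the solution and its invertibility to all $k$. ∎

### A.4 Proof of Lemma 3

Apply Fact 2 to $\Phi_k$. The resulting linear change leaves $F_k$, $G_k$ and all limits unchanged, and it preserves exponential convergence.

*The values.* Start with $V^a=\hat V$, and suppose that $E_k(x,0)=O(|x|^j)$ for some $j\ge2$. Add to $V^a_k$ a homogeneous polynomial $U_k$ of degree $j+1$, with $U_0=0$.

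The new residual is $E_k(x,\ell)+\beta U_{k+1}(x')-U_k(x)$, where $\ell=DU_{k+1}(\Phi x)+O(|x|^{j+1})$. Use any linear coordinates $x_i=\xi_i^\top x$. By (7), this residual equals
$$E_k(x,0)+\sum_i\Sigma_k(\xi_i)\,(\partial_iU_{k+1})(\Phi x)+O(|x|^{j+1}).$$

For large $k$, take $\xi_1$ to be the eigenvector of Assumption 3. For the finitely many other $k$, take any $\xi_1$ with $\Sigma_k(\xi_1)$ invertible. Consider $U\mapsto\sum_i\Sigma_k(\xi_i)\partial_iU$, from homogeneous polynomials of degree $j+1$ divisible by $x_1$ to those of degree $j$. This map is triangular in the power of $x_1$, and its diagonal blocks are nonzero multiples of $\Sigma_k(\xi_1)$. It therefore has a uniformly bounded inverse.

Since $\Phi$ is invertible, we can cancel the terms of degree $j$. Finitely many such steps give the first part of (9).

*The dynamics.* Suppose that $g_k(x,0)=\Phi x+\epsilon_k(x)+O(|x|^{j+1})$, with $\epsilon_k$ homogeneous of degree $j\ge2$. A substitution $x\mapsto x+Z_k(x)$, with $Z_k$ homogeneous of degree $j$, removes this term if
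$$Z_{k+1}\circ\Phi-\Phi Z_k=\epsilon_k .$$
In eigencoordinates these are the recurrences of Fact 1, with $a=\lambda_1^{\alpha_1}\cdots\lambda_d^{\alpha_d}$ and $b=\lambda_i$. Nonresonance gives a bounded solution, and we take its real part. Finitely many substitutions give the second part of (9), and they preserve the first. ∎

### A.5 Proof of Lemma 4

The space with norm $\|\cdot\|_*$ is complete. The space $\mathcal E$ is its quotient by the closed subspace of functions that vanish on $[-1,1]$. Products, $\mathcal D$ and the dilation preserve this subspace. So it suffices to prove the first two items for $\|\cdot\|_*$.

*Item 1.* We have $\omega_{i+l}=\lambda^{il}\omega_i\omega_l$. Put
$$\Gamma_{il}=\binom{i+l}{l}\lambda^{il}\le\big((1+i)\lambda^i\big)^l .$$
For large $i$ this is at most $1$, and by symmetry the same holds for large $l$. Thus $\Gamma$ is bounded, and Leibniz's rule gives the product bound. The dilation bound is immediate. The bound on $\mathcal D$ follows from $\lambda^j\omega_j=\omega_{j+1}/4$.

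*Item 2.* For $l\ge i$, the $l$th derivative of $v(\lambda_1^jt)$ carries the factor $\lambda^{jl}\le\lambda^{ij}$. For $l<i$, Taylor's formula bounds it by $2^i\lambda^{ij}\sup|v^{(i)}|$.

*Item 3.* If $|\mu|<4$, take $W_k=\sum_{j\ge0}(\mu\mathcal D)^je_{k+j}$.

For $|\mu|>4$ we need a right inverse of $\mathcal D$ whose powers grow no faster than $4^j$. Take a Gevrey cutoff $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$, with $\sup|\chi^{(j)}|\le C^{j+1}(j!)^2$. Then $\|\chi\|_*<\infty$. Define
$$(\mathcal Iv)(t)=\int_0^t(\chi v)(t'/\lambda_1)\,dt',\qquad |t|\le2,$$
where $\chi v$ is extended by zero. Then $\mathcal D\mathcal Iv=v$ on $[-1,1]$.

Let $a_j$, $a_j'$ and $\chi_j$ be the $j$th terms in the norms of $v$, $\mathcal Iv$ and $\chi$. Leibniz's rule gives
$$a_0'\le2a_0,\qquad a_{j+1}'\le4\sum_{i+l=j}\Gamma_{il}\,\chi_l\,a_i,\qquad \Gamma_{i0}\chi_0=1 .$$
Put $\delta_i=\sum_{l\ge1}\Gamma_{il}\chi_l$. Each $\delta_i$ is finite, and $\delta_i\le(1+i)\lambda^i\|\chi\|_*$ for large $i$. So the weights
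$$\pi_0=2\prod_{j\ge0}(1+\delta_j),\qquad\pi_i=\prod_{j\ge i}(1+\delta_j)\quad(i\ge1)$$
are finite, nonincreasing and at least $1$. Therefore
$$\sum_j\pi_ja_j'\le2\pi_0a_0+4\sum_i\pi_{i+1}(1+\delta_i)a_i=4\sum_i\pi_ia_i .$$
It follows that $\|\mathcal I^jv\|_*\le\pi_04^j\|v\|_*$.

Extend each $e_k$ to $[-2,2]$ with at most twice its norm, and set
$$W_k=-\sum_{j=1}^{k-k_0}\mu^{-j}\mathcal I^je_{k-j}.$$
On $[-1,1]$ this satisfies $\mu\mathcal DW_{k+1}=W_k-e_k$. Summing the geometric series gives the stated bound. Each application of $\mathcal I$ raises the order of vanishing at $0$. ∎

### A.6 Proof of Lemma 5

*Step 1: bounds on $\mathcal G$.* Define
$$[v]=\sum_\alpha(1+|\alpha|)\,|\Lambda^\alpha|\sup_k\|v_{k,\alpha}\|_{\mathcal E}\le C\|v\|.$$
Item 1 of Lemma 4 gives
$$\|v^+\|\le[v],\qquad\|(\partial_{y_i}v)^+\|\le C\rho^{-1}[v],\qquad\|(\partial_zv)^+\|\le\rho^{-2}[v].\tag{14}$$

The coordinate functions have norm $O(\rho)$. By Cauchy's estimates and the product bound, a uniformly holomorphic sequence that is $O(|\theta|^j)$ has norm $O(\rho^j)$.

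If $\|(W,\eta)\|\le\rho^3$, then $\theta+\eta$, $(D\eta)^+$ and $\ell$ all have norm $O(\rho)$. The Neumann series for the inverse in (10) and the Taylor series of $E$ and $g$ then converge in $\mathcal A$. So $\mathcal G$ is holomorphic and bounded on this ball. Since $\ell$ and $\eta$ are $O(|\theta|^\nu)$, equation (9) shows that the entries of $\mathcal G$ lie in $\mathcal A_\nu$. It also gives $\|\mathcal G(0)\|\le C\rho^\nu\le C\rho^{14}$.

*Step 2: reduction to a triangular operator.* By (9), $D\mathcal G(0)$ differs by $O(\rho^{\nu-1})$ in operator norm from
$$(W,\eta)\mapsto\big(\mathcal LW,\ \ \eta^+-\Phi\eta-\partial_\ell g(\theta,0)(DW)^+\big),\tag{15}$$
where $\mathcal LW=W-\beta W^+-\partial_\ell E(\theta,0)(DW)^+$.

Put $\mathcal L_0W=W-\Sigma_k(\xi)(\partial_zW)^+$. By (7), the coefficients of $(\partial_zW)^+$ in $\mathcal L$ and $\mathcal L_0$ agree at the origin, so they differ by $O(\rho)$ in $\mathcal A$. The coefficients of $(\partial_{y_i}W)^+$ are bounded. Hence (14) gives
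$$\|(\mathcal L-\mathcal L_0)W\|\le C\rho^{-1}[W].\tag{16}$$

*Step 3: solving $\mathcal L_0W=e$.* Apply Fact 2 to $\Sigma_k(\xi)^{-1}$ for $k\ge k_0$, and diagonalize the limit. This gives matrices $L_k$, bounded with bounded inverses, for which $L_k^{-1}\Sigma_k(\xi)L_{k+1}$ is constant and diagonal. In these bases the equation splits into the scalar equations of Lemma 4, with
$$\mu=\sigma\Lambda^\alpha/\rho^2 .$$
There is one such equation for each $\alpha$ and each eigenvalue $\sigma$ of $\Sigma(\xi)$.

We choose $\rho$ so that $\big||\mu|-4\big|\ge\rho^{1/2}$ for all these modes. To see that this is possible, let $\rho$ range over $[\rho_0,2\rho_0]$. Only modes with $|\sigma\Lambda^\alpha|\ge\rho_0^2$ can violate the inequality, and there are $O(\log^{d-1}(1/\rho_0))$ of them. Each excludes a set of length $O(\rho_0^{3/2})$. So admissible values exist for every small $\rho_0$.

For such $\rho$, Lemma 4 solves each mode with amplification at most $C\rho^{-1/2}/\max(1,|\mu|)$. Since $|\Lambda^\alpha|\le\bar\lambda^{|\alpha|}$,
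$$\sup_\alpha\,(1+|\alpha|)\min(|\Lambda^\alpha|,\rho^2)\le C\rho^2\log(1/\rho).$$
Summing over the modes gives
$$\|W\|\le C\rho^{-1/2}\|e\|,\qquad[W]\le C\rho^{3/2}\log(1/\rho)\,\|e\|.\tag{17}$$

For small $\rho$, every mode with $|\alpha|\le\nu$ has $|\mu|>4$ and so gains one order of vanishing. The other modes already vanish to order $\nu+1$. Thus $e\in\mathcal A_\nu^N$ gives $W\in\mathcal A_{\nu+1}^N$.

*Step 4: conclusion.* By (16) and (17),
$$\|\mathcal LW-e\|\le C\rho^{1/2}\log(1/\rho)\,\|e\|\le\tfrac12\|e\| .$$
So $\mathcal L$ is $C\rho^{-1/2}$-solvable, by (12).

By item 2 of Lemma 4, the $j$th iterate $v^{+j}$ of the map $v\mapsto v^+$ satisfies $\|v^{+j}\|\le C\bar\lambda^{\nu j}\|v\|$ on $\mathcal A_\nu$. Since $\bar\lambda^\nu<\min_i|\lambda_i|$, the series
$$\eta=-\sum_{j\ge0}\Phi^{-j-1}v^{+j}$$
converges in $\mathcal A_\nu^d$. It solves $\eta^+-\Phi\eta=v$ with $\|\eta\|\le C\|v\|$.

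Solving first for $W$ and then for $\eta$, and using (14), shows that (15) is $C\rho^{-5/2}$-solvable. A last application of (12) absorbs the $O(\rho^{\nu-1})$ difference from $D\mathcal G(0)$. Hence $D\mathcal G(0)$ is $C\rho^{-3}$-solvable. ∎
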